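# Bispectrum Inversion by Gradient Flow from a Random Start: Which Shift Wins, and When

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fourier phases of a signal of length $N$ can be estimated from its bispectrum by non-convex least squares over the manifold of phases. This problem has $N$ equivalent solutions, one for each circular shift. We ask which of them gradient flow selects from a uniformly random start, and when. We treat real and complex signals of large odd length with non-vanishing discrete Fourier transform, and assume that the phase of the mean is known. For exact data and unit weights, we prove that the flow converges to a global optimum with probability tending to one. The selected shift is one whose initial correlation is nearly maximal. Its normalized correlation jumps from nearly zero to nearly one at an explicit time of order $1/\sqrt{N\log N}$. The same holds under independent, bounded, zero-mean errors of any fixed size, and under arbitrary errors of order $N^{-1/2}$ per entry. This success does not require a benign landscape: for infinitely many $N$, errors of size $14/N$ already create spurious local maxima.

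## I. Introduction

We study the recovery of the Fourier phases of a signal $x$, in $\mathbb R^N$ or $\mathbb C^N$, from its normalized bispectrum
$$\tilde B_x[k,\ell]=\tilde y[k]\,\overline{\tilde y[\ell]}\,\tilde y[\ell-k].$$
Here $\tilde y$ holds the phases of the discrete Fourier transform (DFT) of $x$. The bispectrum does not change when $x$ is shifted. This makes its inversion the central step of the invariant approach to multireference alignment, where $x$ is observed through noisy copies with unknown shifts [1], [2].

Inversion methods fall into two groups. The first needs no initial guess. It includes frequency marching, phase unwrapping and semidefinite relaxation [1], [3], tensor decomposition [2], the spectral method of [4], and the estimator of [5], which is rate-optimal in a continuous model.

The second group runs a local method on a non-convex cost [1], [6], [7]. Bendory, Boumal, Ma, Zhao and Singer [1] found optimization over the manifold of phases to be the most accurate of their inversion methods. They observed that it succeeds from random initialization, and Edidin and Katz [8] report the same behavior for a dihedral variant. It is conjectured in [1] that, for exact data and unit weights, every second-order critical point is a global optimum. What is proved there is that such points have value at least of order $N$, whereas the optimum is $N^2$. We know of no convergence guarantee from a random start, even without noise.

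We approach the phenomenon through a different question. The cost and the law of the initial point treat all $N$ shifts alike, yet the algorithm returns one of them. *How is that shift chosen, and how long does the choice take?*

For gradient flow, the answer is a race. The correlations of the iterate with the $N$ shifted solutions approximately obey a quadratic differential equation, and the first to blow up takes over the signal. Theorem II.2 makes this precise for large odd $N$ and for data equal to $\tilde B_x$ up to an admissible error. In particular, it proves global convergence from a random start. Proposition II.4 shows that its hypotheses allow spurious local maxima. Therefore the theorem cannot follow from the kind of landscape analysis used for phase synchronization [9] and phase retrieval [10]. We do not settle the landscape conjecture of [1] itself.

Trajectories from random starts have been analyzed in other problems, such as Gaussian phase retrieval [11]. Selection by the largest initial correlation is known for orthogonal tensor decomposition [12] and for gradient flow in tensor models with a fixed number of spikes [13]. Those are the closest results to ours. Our setting has $N$ competitors, which are coupled through order $N$ modulus constraints, and the data may contain no randomness at all. We control the coupling by combining shift invariance with concentration of the initial point.

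Section II states the results. Section III rewrites the flow in the signal domain, Section IV analyzes it, and Section V concludes. The longer proofs are in the Appendix.

Indices are taken modulo $N$, $\omega=e^{2\pi i/N}$, and $R_j$ is the circular shift by $j$. The unitary DFT is $\hat v[k]=N^{-1/2}\sum_n v[n]\omega^{-kn}$. We write $\|v\|$ for the Euclidean norm, $\langle v,v'\rangle=\Re(v^*v')$, and $\|v\|_*=\max_{k\ne0}|\hat v[k]|$. The canonical basis vectors are $\mathbf e_n$, and $\circ$ is the entry-wise product. Scalar functions act entry-wise on vectors. The map $\pi_a$ projects $\mathbb C$ onto the disc of radius $a$.

## II. Main Results

Throughout, $N$ is odd and the DFT of $x$ does not vanish. The phases of $R_nx$ are $\tilde y_n[k]=\tilde y[k]\omega^{-kn}$. Given an estimate $\tilde B$ of $\tilde B_x$ and weights $W$, put $D=W\circ W\circ\tilde B$. The problem of [1] is to maximize
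$$f(z)=\Re\sum_{k,\ell}D[k,\ell]\,\overline{z[k]}\,z[\ell]\,\overline{z[\ell-k]}$$
over $\mathcal M=\{z\in\mathbb C^N:\ |z[k]|=1\ \forall k,\ z[0]=\tilde y[0]\}$. In the *real case*, $x$ is real and $\mathcal M$ also carries the constraints $z[-k]=\overline{z[k]}$. We study Riemannian gradient ascent in continuous time,
$$\frac{dz}{ds}=\operatorname{grad}f(z),\qquad z(0)\text{ uniform on }\mathcal M. \tag{II.1}$$

**Definition II.1.** Let $E[k,\ell]=D[k,\ell]\overline{\tilde B_x[k,\ell]}-1$. Assume the bispectral symmetry $D[\ell-k,\ell]=D[k,\ell]$ and, in the real case, $D[-k,-\ell]=\overline{D[k,\ell]}$. We call $D$ *$\kappa$-admissible* if the following hold.

- **(A1)** All entries of $E$ have modulus at most $\kappa$.
- **(A2)** $\big|\sum_{k,\ell}E[k,\ell]v_1[k]v_2[\ell]v_3[\ell-k]\big|\le\kappa\sqrt N$ whenever two of the $v_j$ lie in the unit ball of $\ell_2$ and the remaining one lies in the unit ball of $\ell_\infty$.
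- **(A3)** All row and column sums of $E$ have modulus at most $N/4$.

Exact data with unit weights are $0$-admissible for every such signal. Set
$$L=\begin{cases}\sqrt{\log N}&\text{(complex case)},\\ \sqrt{2\log N}&\text{(real case)},\end{cases}\qquad s_N=\frac{2}{3L\sqrt N}.$$

**Theorem II.2.** *Fix $\kappa\ge0$ and $\epsilon\in(0,1)$. Let $N$ be odd and sufficiently large, let $x$ have non-vanishing DFT, and let $D$ be $\kappa$-admissible. Then $f$ has exactly $N$ global maximizers $z^\star_0,\dots,z^\star_{N-1}$, and $\|z_n^\star-\tilde y_n\|\le14\kappa$.*

*With probability tending to one as $N\to\infty$, uniformly in $x$ and $D$, there is a shift $m$ for which the flow (II.1) satisfies:*

1. *(Convergence) $z(s)\to z_m^\star$ as $s\to\infty$.*
2. *(Selection) $\Re(\tilde y_m^*z(0))\ge(1-\epsilon)\max_n|\tilde y_n^*z(0)|$.*
3. *(Timing) For all $s\le(1-\epsilon)s_N$, we have $\max_n|\tilde y_n^*z(s)|/N\le 2L^5/\sqrt N$. For all $s\ge(1+\epsilon)s_N$, we have $\Re(\tilde y_m^*z(s))/N\ge1-\epsilon$.*

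Recovery is thus exact when $\kappa=0$. In general, the root-mean-square error of the phases is at most $14\kappa/\sqrt N$. Admissibility allows substantial noise, as the next result shows (see Appendix A).

**Proposition II.3.** *Let $D$ have the symmetries of Definition II.1.*

1. *If $|E[k,\ell]|\le\kappa/\sqrt N$ for all $k,\ell$ and $N\ge16\kappa^2$, then $D$ is $\kappa$-admissible.*
2. *Suppose the entries of $E$ have mean zero, are bounded by a constant $\kappa_0$, and split into independent groups of at most 12 entries. Then $D$ is $C\kappa_0$-admissible with probability tending to one, where $C$ is an absolute constant.*

The groups accommodate the symmetries. For example, keep each symmetry class of entries of $\tilde B_x$ with a fixed probability $p>0$, and otherwise replace it by a uniformly random phase compatible with the symmetries. Part 2 applies with the constant weights $p^{-1/2}$, which only rescale time. Hence, for large $N$, an independently initialized flow succeeds even if 99% of the entries are outliers.

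The landscape, in contrast, is fragile. The following is proved in Appendix B.

**Proposition II.4.** *Let $N\ge59$ be a prime with $N\equiv3\pmod4$, and let $x$ have non-vanishing DFT. In both the real and the complex case, there is a $2$-admissible $D$ with $|E[k,\ell]|\le14/N$ for which $f$ has a strict local maximum of value at most $18N$, while $\max f\ge N^2-14N$.*

## III. The Flow in the Signal Domain

From now on $N$ is large. Positive constants $c,C$ and asymptotic notation may depend on $\kappa$ and $\epsilon$, but on nothing else.

Put $u=z\circ\overline{\tilde y}$ and define $g$ by $\hat g=u$. Then $g[n]=\tilde y_n^*z/\sqrt N$, so $g$ lists the correlations with the $N$ shifts, and $\|g\|^2=N$. The map $z\mapsto g$ is an isometry from $\mathcal M$ onto a shift-invariant set $\mathcal G$. Let $\mathbb P$ be the uniform measure on $\mathcal G$.

With $J_{ab}=J_{ba}=1+\overline{E[a,a+b]}$, we have $f=\Re\sum_{a,b}J_{ab}u[a]u[b]\overline{u[a+b]}$. The Euclidean gradient of $f/(3\sqrt N)$ with respect to $u$ has entries
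$$\xi_k(g)=\frac1{3\sqrt N}\Big(2\sum_b\overline{J_{kb}}\,\overline{u[b]}\,u[k+b]+\sum_aJ_{a,k-a}\,u[a]\,u[k-a]\Big). \tag{III.1}$$
This vector is the DFT of $\phi(g)+\nu(g)$, where $\nu$ collects the terms containing $E$ and
$$\phi(\zeta)=\tfrac13(2|\zeta|^2+\zeta^2).$$
For real $g$, the map $\phi$ is plain squaring, as in Sayre's method in crystallography [14].

In the rescaled time $t=3\sqrt N s$, the flow becomes
$$\dot g=P_g\big(\phi(g)+\nu(g)\big). \tag{III.2}$$
Here $P_g$ is the orthogonal projection given by $\widehat{P_gv}[0]=0$ and $\widehat{P_gv}[k]=\frac12(\hat v[k]-u[k]^2\overline{\hat v[k]})$ for $k\ne0$. Equivalently,
$$(P_gv)[n]=\frac{v[n]}2-\frac1{2N}\sum_jv[j]-\frac12\sum_jq_g[n+j]\,\overline{v[j]},\qquad q_g[n]=\frac1N\sum_{k\ne0}u[k]^2\omega^{kn}. \tag{III.3}$$
In the real case, $g$ and $\nu(g)$ are real and $P_g$ preserves real vectors. Thus (III.2) covers both cases. The first term of (III.3) gives the race $\dot g[n]\approx\frac12\phi(g[n])$, and the other terms couple the competitors.

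The definitions and (A2) give, for $g,g'\in\mathcal G$,
$$\begin{gathered}|\phi(\zeta)|\le|\zeta|^2,\qquad|\phi(\zeta)-\phi(\zeta')|\le(|\zeta|+|\zeta'|)\,|\zeta-\zeta'|,\\ \|\nu(g)\|\le\kappa\sqrt N,\qquad\|\nu(g)-\nu(g')\|\le2\kappa\|g-g'\|,\\ \|(P_g-P_{g'})v\|\le\|v\|_*\|g-g'\|.\end{gathered} \tag{III.4}$$
Let $\phi_a(\zeta)=\phi(\pi_a\zeta)$ and $F_a(g)=\phi_a(g)+\nu(g)$. The first line of (III.4) also holds for $\phi_a$. By (A1) and the Cauchy–Schwarz inequality, $\xi_k(g)$ and $\widehat{F_a(g)}[k]$ are $C$-Lipschitz in $g$, uniformly in $a$. Whatever $E$ is, the maps $\nu$ and $F_a$ commute with shifts, and $P_{R_jg}R_j=R_jP_g$.

The derivative of $\xi_k$ in the direction $P_gv$ can be written uniquely as
$$\sum_j\big(p^+_{k,g}[j]\,v[j]+p^-_{k,g}[j]\,\overline{v[j]}\big),\qquad v\in\mathbb C^N. \tag{III.5}$$
We call the vectors $q_g$ and $p^\pm_{k,g}$ *kernels*. By (III.1), each Fourier coefficient of a kernel is $N^{-1/2}$ times a sum of at most three monomials in $u,\bar u$. These monomials have degree at most three and bounded coefficients. Each $u[j]$ occurs in at most four Fourier coefficients of a given kernel. Hence every kernel $p_g$ satisfies
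$$\|p_g\|\le C,\qquad\|p_g-p_{g'}\|\le CN^{-1/2}\|g-g'\|. \tag{III.6}$$
Shifting $g$ by $j$ shifts $|p^\pm_{k,g}|$ by $j$ and $q_g$ by $2j$. Since $N$ is odd, the mean square of a kernel entry over all shifts of $g$ is at most $C/N$.

## IV. Analysis of the Flow

We use the scales
$$h=L^{1/10},\qquad\eta=L^{-1/3},\qquad\gamma=1/\log L,\qquad\Gamma=L^5.$$
Note that $\eta=o(\gamma)$ and $\sqrt\eta\log L=o(1)$. The largest correlation starts near $L$. We follow it up to $\Gamma$, show that it has no rival by then, and follow it on to order $\sqrt N$.

### A. Concentration and the starting point

The logarithmic Sobolev inequality for a product of circles gives $\mathbb P(A)\mathbb P(B)\le Ce^{-c\operatorname{dist}(A,B)^2}$ for Borel sets $A,B\subset\mathcal G$ [15, Ch. 5]. Shift invariance turns this into a tail bound that requires no computation of a mean.

**Lemma IV.1.** *Let $U\subset\mathcal G$ be a shift-invariant Borel set, and let $K>0$ and $r\ge1$. Let $X:U\to\mathbb C$ be Borel, with $|X(g)-X(g')|\le Kr$ whenever $\|g-g'\|\le r$. Assume one of the following on $U$:*

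- *$N^{-1}\sum_j|X(R_jg)|^2\le K^2$;*
- *$X(R_jg)=\omega^{kj}X(g)$ for all $j$ and some $k\neq0$.*

*Then $\mathbb P(g\in U,\ |X(g)|>5Kr)\le Ce^{-cr^2}$.*

*Proof.* For $\iota\in\{\pm1,\pm i\}$, consider the subsets $A=\{\Re(\iota X)\le2K\}$ and $B=\{\Re(\iota X)>3Kr\}$ of $U$. At least a third of every shift orbit lies in $A$. Under the first assumption, this is Markov's inequality. Under the second, a closed half-plane bounded by a line through the center of a regular polygon contains at least a third of its vertices.

Thus $\mathbb P(B)\le\mathbb P(U)\le3\mathbb P(A)$. Since $\operatorname{dist}(A,B)\ge r$, we get $\mathbb P(B)^2\le Ce^{-cr^2}$. The four sets $B$ cover $\{|X|>5Kr\}$. ∎

The bulk of the coordinates will be controlled by the *truncated flow* $\frac{d}{dt}\tilde g=Z(\tilde g)$. Here $Z(g)=P_g\Pi F_h(g)$, and $\Pi$ applies $\pi_h$ to each Fourier coefficient. The amount truncated is measured by
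$$\mathcal T(g)=\|g-\pi_hg\|+\Big(\sum_{k\ne0}\big(|\widehat{F_h(g)}[k]|-h\big)_+^2\Big)^{1/2}.$$
By (III.4), both $Z$ and $\mathcal T$ are $Ch$-Lipschitz.

**Lemma IV.2.** *For suitable constants, the shift-invariant set $\Omega_0$ of points $g\in\mathcal G$ with the following properties has probability $1-o(1)$.*

- **(I1)** *$\max_n\Re g[n]\ge L-1$ and $\|g\|_\infty\le L+1$. At most $N^{1/3}$ entries have modulus $0.9L$ or more.*
- **(I2)** *$\max_{k\neq0}|\xi_k(g)|\le CL$, and $\|p_g\|_\infty\le CL/\sqrt N$ for every kernel.*
- **(I3)** *The truncated flow from $g$ satisfies $\mathcal T(\tilde g(t))\le\sqrt Ne^{-ch^2}$ for $t\le3/L$.*
- **(I4)** *$|N^{-1}\sum_ku[k]^j\omega^{kn}|\le N^{-1/3}$ for $1\le j\le N$ and all $n$.*

The proof is in Appendix C. Let $\Omega$ consist of the points of $\mathcal G$ within distance one of a point of $\Omega_0$. Property (I2) persists on $\Omega$, with a larger constant. For $g(0)\in\Omega$, the set $S=\{n:|g(0)[n]|\ge0.9L+1\}$ has at most $N^{1/3}$ elements.

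### B. The race

In this subsection and the next, $g(t)$ denotes the *capped flow* $\dot g=P_gF(g)$, where $F=F_{2\Gamma}$. Let $\tau\le\infty$ be the first time at which $\max_n\Re g[n]=\Gamma$. Define
$$\mu(t)=\max_n\Re g(\min(t,\tau))[n],\qquad M=\|g\|_\infty,\qquad M_{\rm out}=\max_{n\notin S}|g[n]|.$$
The coupling is $w=\dot g-\frac12\phi_{2\Gamma}(g)$, and $\dot\xi_k$ denotes the time derivative of $\xi_k(g(t))$.

A trajectory started in $\Omega$ is *regular up to $t$* if $t\le\tau+3/\Gamma$ and, on $[0,t)$,
$$\|w\|_\infty\le\frac{\mu^2}{\sqrt L},\qquad\max_{k\ne0}|\dot\xi_k|\le\frac{\mu^2}{\sqrt L},\qquad\|p_g\|_\infty\le\frac{L^{10}}{\sqrt N}\ \text{ for all kernels}. \tag{IV.1}$$
We first draw deterministic consequences of regularity. Differential inequalities are understood almost everywhere.

**Lemma IV.3.** *If a trajectory is regular up to $t$, then $t\le(2+o(1))/L$ and the following hold on $[0,t]$.*

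*(a) Before $\tau$, we have $M=(1+o(\eta))\mu$ and $\dot\mu=\frac12(1+o(\eta))\mu^2$. In particular, the trajectory solves (III.2) before $\tau$, and $\tau=(2+o(1))/L$ if $\tau\le t$. At times before $\tau$, with $\rho_n=|g[n]|/\mu$,*
$$\int_{t_1}^{t_2}\mu=2\log\frac{\mu(t_2)}{\mu(t_1)}+o(1),\qquad\dot\rho_n\le\frac\mu2(\rho_n^2-\rho_n+\eta). \tag{IV.2}$$

*(b) $M\le10\mu$, $M_{\rm out}\le\mu$ and $\int_0^tM_{\rm out}\le C$. An entry of modulus at most $\gamma\Gamma$ at time $\tau$ stays below $2\gamma\Gamma$ afterwards.*

*(c) $\|F(g)\|_*\le C(L+\mu/\sqrt L)$.*

*(d) $\|g-\pi_hg\|\le\sqrt NL^{-10}$ and $\|F(g)\|\le Ch\sqrt N$.*

**Lemma IV.4.** *Let $g$ and $g'$ be regular up to $t$, and let $\delta=g'-g$ satisfy $\|\delta(0)\|\le L^2$. Then, on $[0,t]$,*
$$\|\delta\|\le C\frac{\mu\mu'}{L^2}\|\delta(0)\|,\qquad\|w-w'\|_\infty+\max_{k\ne0}|\dot\xi_k-\dot\xi_k'|\le Ch\|\delta\|.$$

These lemmas are proved in Appendices D and E. The exact power $\mu\mu'$ in Lemma IV.4 matters, because it lets concentration return stronger bounds than those assumed in (IV.1).

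**Proposition IV.5.** *Outside a shift-invariant set $\mathcal B$ with $\mathbb P(\mathcal B)\le N^{-2}$, every trajectory started in $\Omega$ has $\tau<\infty$ and is regular up to $\tau+3/\Gamma$.*

*Proof.* Fix a grid time $t\in N^{-5}\mathbb Z\cap[0,3/L]$ and a power of two $\ell\in[L/2,2\Gamma]$. Let $U$ be the set of starting points whose trajectories are regular up to $t$ and satisfy $\ell/2\le\mu(t)\le\ell$. This set is shift-invariant.

Apply Lemma IV.1 on $U$ with $r=C_1L$. For $w[n]$ and $\dot\xi_k$ at time $t$, take $K=Ch\ell^2/L^2$. For the kernel entries at time $t$, take $K=CL^8/\sqrt N$. The continuity hypothesis follows from Lemma IV.4 and (III.6). The first alternative of Lemma IV.1 holds for the kernel entries. It also holds for $w[n]$, since $\|w\|\le Ch\sqrt N$. The second alternative holds for $\dot\xi_k$.

Choose $C_1$ large and take a union bound over $t$, $\ell$ and the $O(N^2)$ variables. Outside a set of probability $N^{-2}$, regularity up to a grid time then implies that, at that time,
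$$\|w\|_\infty\le\frac{Ch\mu^2}{L},\qquad\max_{k\ne0}|\dot\xi_k|\le\frac{Ch\mu^2}{L},\qquad\|p_g\|_\infty\le\frac{CL^9}{\sqrt N}.$$
These bounds are less than half of those in (IV.1).

Since $\|F\|\le C\Gamma^2\sqrt N$ everywhere, (III.4) and (III.6) show that all quantities in (IV.1) are $N^3$-Lipschitz in time. Regularity therefore extends to the next grid time or to $\tau+3/\Gamma$, whichever comes first. The induction starts at $t=0$. By the time bound in Lemma IV.3, it must end at $\tau+3/\Gamma$. Let $\mathcal B$ be the set of points of $\Omega$ where the conclusion fails. ∎

### C. There are no ties

Let $g(0)\in\Omega\setminus\mathcal B$. Call $m$ a *winner* if $\Re g(\tau)[m]=\Gamma$. Call it a *clear winner* if, in addition, $|g(\tau)[n]|\le\gamma\Gamma$ for all $n\neq m$.

Let $\Phi^m_\lambda$ be the time-$\lambda$ map of the vector field $P_g\mathbf e_m$. It moves each point by at most $\lambda$ and gives the shift $m$ a head start. The next lemma, proved in Appendix F, shows that a tiny head start breaks any tie.

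**Lemma IV.6.** *Let $m$ be a winner for $g(0)\in\Omega_0\setminus\mathcal B$.*

*(a) On $[0,\tau]$, we have $\Re g[m]\ge(1-\eta)\mu$ and $|g[m]-\mu|\le3\sqrt\eta\,\mu$.*

*(b) If $L^{-2}\le\lambda\le L^{-3/2}$ and $g'(0)=\Phi^m_\lambda g(0)\notin\mathcal B$, then $m$ is a clear winner for $g'(0)$.*

These head starts barely change the measure, so ties must be rare. Perturbation arguments of this kind are a known route to anti-concentration; see for instance [16].

**Proposition IV.7.** *The set of points of $\Omega_0\setminus\mathcal B$ without a clear winner has probability $O(L^{-1/2})$.*

*Proof.* Let $U_m$ be the set of these points for which $m$ is a winner. Write $u[k]=e^{i\theta_k}$. The field $P_g\mathbf e_m$ has angular components $-N^{-1/2}\sin(\theta_k+2\pi km/N)$. Its divergence is $-(\Re g[m]-N^{-1/2})$ in the complex case, and half of that in the real case. This is $O(L)$ on $\Omega$. Hence $\mathbb P(\Phi^m_\lambda U_m)\ge\frac12\mathbb P(U_m)$ for $0\le\lambda\le L^{-3/2}$.

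Consider the sets $(\Phi^m_{jL^{-2}}U_m)\setminus\mathcal B$ for all $m$ and all integers $1\le j\le\sqrt L$. By Lemma IV.6(b), their points have clear winner $m$, so sets with different $m$ are disjoint. Sets with the same $m$ and $j>j'$ are also disjoint. Otherwise $\Phi^m_{(j-j')L^{-2}}$ would map a point of $U_m$ into $U_m$, which the same lemma forbids. Therefore
$$\lfloor\sqrt L\rfloor\sum_m\big(\tfrac12\mathbb P(U_m)-N^{-2}\big)\le1,$$
and the claim follows. ∎

### D. From a clear winner to the optimum

We now return to the true flow (III.2). For $\beta>0$, let $\mathcal C_n(\beta)=\{g\in\mathcal G:\Re g[n]\ge(1-\beta)\sqrt N\}$.

**Proposition IV.8.** *Fix $\epsilon\in(0,1/100)$ and let $N$ be large. If $g(0)\in\Omega_0\setminus\mathcal B$ has a clear winner $m$, then the flow (III.2) enters $\mathcal C_m(2\epsilon)$ before time $\tau+3/\Gamma$.*

The proof is in Appendix G. Once a single entry dominates, all phases approximately obey one common Riccati equation. They then move by a Möbius transformation, as identical oscillators under a common forcing do [17].

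The last ingredient describes the landscape near the solutions (see Appendix H).

**Lemma IV.9.** *There is $\beta_0=\beta_0(\kappa)\in(0,1/100)$ such that, for large $N$, each of the disjoint sets $\mathcal C_n(\beta_0)$ contains exactly one second-order critical point. These $N$ points are the global maximizers, and the $n$th lies within $14\kappa$ of $\sqrt N\mathbf e_n$. Moreover, for each fixed $\beta\in(0,\beta_0]$ and large $N$,*
$$\mathcal C_n(\beta)\subset\{f\ge(1-4\beta)N^2\}\subset\bigcup_j\mathcal C_j(5\beta). \tag{IV.3}$$

*Proof of Theorem II.2.* Lemma IV.9 gives the statement about maximizers.

We use two standard facts. Every gradient trajectory of a real-analytic function on a torus converges to a single critical point [18]. Under a $C^1$ diffeomorphism, the points that converge to fixed points with an eigenvalue of modulus greater than one form a null set [19]. Apply the second fact to the time-one map of the flow. It follows that the limit is almost surely second-order critical.

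By Lemma IV.2 and Propositions IV.5 and IV.7, with probability $1-o(1)$ the starting point lies in $\Omega_0\setminus\mathcal B$ and has a clear winner $m$. Lemmas IV.3(a) and IV.6(a), at $t=0$, give the selection statement. Until time $\tau=(2+o(1))/L$ we have $\|g\|_\infty\le2L^5$. Since $t=3\sqrt Ns$, this gives the first timing statement.

Put $\epsilon'=\min(\epsilon,\beta_0)/10$. By Proposition IV.8, the flow enters $\mathcal C_m(2\epsilon')$ by time $\tau+3/\Gamma=(2+o(1))/L$. The cost is non-decreasing along the flow, and the sets $\mathcal C_j(10\epsilon')$ are closed and disjoint. Thus (IV.3) confines the flow to $\mathcal C_m(10\epsilon')$ forever. This gives the second timing statement. Finally, the only second-order critical point available as a limit is $z_m^\star$. ∎

## V. Conclusions and Perspective

For large odd $N$ and admissible data, gradient flow inverts the bispectrum from a random start with high probability. One of the most correlated shifts outgrows the others while the iterate is still almost orthogonal to every solution. Its correlation then becomes nearly perfect in a negligible fraction of the elapsed time. Spurious maxima may exist, but the flow is unlikely to reach them.

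The analysis is asymptotic, with very slow rates, and gives no numerical guarantee at small $N$. It concerns continuous time, so it does not cover the trust-region method used in [1]. It also does not cover weights derived from the magnitudes of a general non-flat spectrum. Two further questions remain. One is the limiting probability that the winner is exactly the most correlated shift. The other is how fast $\kappa$ may grow with $N$.

## References

[1] T. Bendory, N. Boumal, C. Ma, Z. Zhao, and A. Singer, "Bispectrum inversion with application to multireference alignment," *IEEE Trans. Signal Process.*, vol. 66, 2018. arXiv:1705.00641.

[2] A. Perry, J. Weed, A. S. Bandeira, P. Rigollet, and A. Singer, "The sample complexity of multireference alignment," *SIAM J. Math. Data Sci.*, vol. 1, 2019.

[3] B. M. Sadler and G. B. Giannakis, "Shift- and rotation-invariant object reconstruction using the bispectrum," *J. Opt. Soc. Am. A*, vol. 9, 1992.

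[4] H. Chen, M. Zehni, and Z. Zhao, "A spectral method for stable bispectrum inversion with application to multireference alignment," arXiv:1802.10493.

[5] Z. Dou, Z. Fan, and H. Zhou, "Rates of estimation for high-dimensional multi-reference alignment," arXiv:2205.01847.

[6] J. L. Herring, J. Nagy, and L. Ruthotto, "Gauss–Newton optimization for phase recovery from the bispectrum," arXiv:1812.05152.

[7] S. Pinilla, K. V. Mishra, and B. M. Sadler, "Unique bispectrum inversion for signals with finite spectral/temporal support," arXiv:2111.06479.

[8] D. Edidin and J. Katz, "The reflection invariant bispectrum: signal recovery in the dihedral model," arXiv:2408.09599.

[9] N. Boumal, "Nonconvex phase synchronization," arXiv:1601.06114.

[10] J. Sun, Q. Qu, and J. Wright, "A geometric analysis of phase retrieval," arXiv:1602.06664.

[11] Y. Chen, Y. Chi, J. Fan, and C. Ma, "Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval," *Math. Program.*, vol. 176, 2019.

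[12] A. Anandkumar, R. Ge, D. Hsu, S. M. Kakade, and M. Telgarsky, "Tensor decompositions for learning latent variable models," *J. Mach. Learn. Res.*, vol. 15, 2014.

[13] G. Ben Arous, C. Gerbelot, and V. Piccolo, "Permutation recovery of spikes in noisy high-dimensional tensor estimation," arXiv:2412.14650.

[14] D. Sayre, "The squaring method: a new method for phase determination," *Acta Cryst.*, vol. 5, 1952.

[15] M. Ledoux, *The Concentration of Measure Phenomenon*. AMS, 2001.

[16] S. Chatterjee, "A general method for lower bounds on fluctuations of random variables," *Ann. Probab.*, vol. 47, 2019.

[17] S. A. Marvel, R. E. Mirollo, and S. H. Strogatz, "Identical phase oscillators with global sinusoidal coupling evolve by Möbius group action," *Chaos*, vol. 19, 2009.

[18] S. Łojasiewicz, "Sur les trajectoires du gradient d'une fonction analytique," *Seminari di Geometria 1982–1983*, Bologna, 1984.

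[19] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid strict saddle points," *Math. Program.*, vol. 176, 2019.

[20] V. Chernozhukov, D. Chetverikov, and K. Kato, "Central limit theorems and bootstrap in high dimensions," *Ann. Probab.*, vol. 45, 2017.

## Appendix

### A. Proof of Proposition II.3

Any two of $k,\ell,\ell-k$ determine the third. In part 1, the sum in (A2) is therefore at most $\kappa/\sqrt N$ times the product of two $\ell_1$ norms, each at most $\sqrt N$. Conditions (A1) and (A3) are immediate.

In part 2, fix $v_1,v_2,v_3$. The squared moduli of the coefficients of $E$ in (A2) sum to at most one. By Hoeffding's inequality over the groups, the modulus of the sum exceeds $a$ with probability at most $4e^{-a^2/(48\kappa_0^2)}$.

Each of the three balls has a $1/6$-net, in its own norm, with at most $13^{2N}$ points. By trilinearity, the supremum is at most twice the maximum over the nets. A union bound with $a=C\kappa_0\sqrt N$ gives (A2). Hoeffding's inequality also gives (A3). ∎

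### B. Proof of Proposition II.4

Let $\chi$ be the Legendre symbol modulo $N$. It is odd, and $\sum_k\chi(k)\omega^{kn}=i\sqrt N\chi(n)$. We use the Fourier phases of a Paley difference set:
$$u[0]=1,\qquad u[k]=\frac{-1+i\sqrt N\chi(k)}{\sqrt{N+1}}\quad(k\ne0).$$
This vector is conjugate-symmetric, so $z=\tilde y\circ u$ lies in $\mathcal M$ in both cases. Let $f_0$ be the cost for $E=0$.

*The point is critical for $f_0$.* We have $g=b_0-a_0(\chi+\mathbf e_0)$, where $a_0=\sqrt{N/(N+1)}$ and $b_0=N^{-1/2}(1+(N+1)^{-1/2})$. The entries of $\chi+\mathbf e_0$ are $\pm1$, so $g^2=2b_0g+a_0^2-b_0^2$. Hence $\xi_k=2b_0u[k]$ for $k\ne0$, and the point is critical. Its value is
$$f_0=\sqrt N\sum_ng[n]^3=2b_0N^{3/2}+(a_0^2-b_0^2)N\le4N.$$

*Its upward curvature is bounded.* Move the angles of $u$ in a direction $\delta\in\mathbb R^N$ with $\delta[0]=0$. Put $\delta^-[k]=-\delta[-k]$. The second derivative of $f_0$ is
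$$-\sum_{a+b+c=0}\Re(u[a]u[b]u[c])\,(\delta[a]+\delta[b]+\delta^-[c])^2.$$
Terms with a zero index have $u[a]u[b]u[c]=1$ and contribute non-positively. For the other terms,
$$\Re(u[a]u[b]u[c])=\frac{-1+N\big(\chi(ab)+\chi(bc)+\chi(ac)\big)}{(N+1)^{3/2}}.$$
Expanding the square gives
$$\sum_{a+b+c=0}(\delta[a]+\delta[b]+\delta^-[c])^2=3N\|\delta\|^2-2\Big(\sum_k\delta[k]\Big)^2\in\big[N\|\delta\|^2,\,3N\|\delta\|^2\big]. \tag{B.1}$$

Each of the three character sums has the form $\sum\chi(ab)(\delta_1[a]+\delta_2[b]+\delta_3[c])^2$. The sum runs over nonzero $a,b,c$ with $a+b+c=0$, and each $\delta_j$ is $\delta$ or $\delta^-$. We expand it.

- The three square terms each equal $\|\delta\|^2$. Indeed, $\sum_{b\ne-a}\chi(ab)=1$ for $a\ne0$, and $\sum_a\chi(a(-a-c))=1$ for $c\ne0$.
- The $\delta_1\delta_2$ term is at least $2\langle\chi,\delta\rangle^2-2\|\delta\|^2$, because $\langle\chi,\delta^-\rangle=\langle\chi,\delta\rangle$.
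- The other two cross terms are each at least $-2\sqrt N\|\delta\|^2$, because convolution with $\chi$ has norm $\sqrt N$.

Each character sum is thus at least $-4\sqrt N\|\delta\|^2$. The second derivative of $f_0$ is at most
$$(N+1)^{-3/2}(3N+12N^{3/2})\|\delta\|^2\le13\|\delta\|^2.$$

*The perturbation.* Let $B'[k,\ell]=z[k]\overline{z[\ell]}z[\ell-k]$ and $D=\tilde B_x+(14/N)B'$. Conditions (A1) and (A2) hold with $\kappa=2$, as in Appendix A. Condition (A3) holds because $14\le N/4$.

The cost built from $B'$ is maximal at $z$, with value $N^2$. By (B.1), its second derivative there is at most $-N\|\delta\|^2$. Thus $z$ is critical for $f$, the second derivative of $f$ is at most $-\|\delta\|^2$, and $f(z)\le18N$. Finally, $f(\tilde y)\ge N^2-14N$. ∎

### C. Proof of Lemma IV.2

*(I1).* For uniform $\theta$, we have $\mathbb Ee^{a\cos\theta}\le e^{a^2/4}$. Hence $\Re(\iota(g[n]-N^{-1/2}))$ exceeds $a\geq0$ with probability at most $N^{-a^2/L^2}$, for any $|\iota|=1$. Using $\lceil L^2\rceil$ equally spaced directions, we get
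$$\mathbb P(|g[n]|>a+\tfrac12)\le\lceil L^2\rceil N^{-a^2/L^2},\qquad0\le a\le2L.$$
A union bound with $a=L+\frac12$ gives the bound on $\|g\|_\infty$. Markov's inequality with $a=0.9L-1$ bounds the number of large entries.

For the lower bound we use [20, Prop. 2.1]. Consider a normalized sum of $n$ independent centered vectors in $\mathbb R^p$, with uniformly bounded entries and average coordinate variances bounded below. The probability that it lies in any rectangle differs from that for the Gaussian vector of equal covariance by $O((\log^7(pn)/n)^{1/6})$.

For $\Re g-N^{-1/2}$, this Gaussian vector consists of $N$ independent variables of variance $L^2/(2\log N)$, minus their average. Its maximum is $L+o(1)$ in probability.

*(I2).* Apply Lemma IV.1 with $U=\mathcal G$ and $r=CL$, and take a union bound.

*(I3).* The truncated flow commutes with shifts. For $t\le3/L$, its Lipschitz constant is at most $e^{Ch/L}\le2$. Apply Lemma IV.1 with $K=C$ to $\tilde g(t)[n]$ and to $\widehat{F_h(\tilde g(t))}[k]$, $k\ne0$. Integrating the tails gives $\mathbb E\,\mathcal T(\tilde g(t))\le C\sqrt Ne^{-c_1h^2}$ for some $c_1>0$.

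Since $\|Z\|\le h\sqrt N$, the function $\mathcal T(\tilde g(t))$ is $Ch^2\sqrt N$-Lipschitz in $t$. Now use Markov's inequality, with threshold $\sqrt Ne^{-c_1h^2/3}$, at $\lceil e^{c_1h^2/3}\rceil$ equally spaced times.

*(I4).* By Hoeffding's inequality, each of the $N^2$ bounds fails with probability at most $Ce^{-cN^{1/3}}$. In the real case, the terms $k$ and $-k$ are grouped first. ∎

### D. Proof of Lemma IV.3

*(a)* Before $\tau$, the cap is inactive as long as $M\le2\mu$. We have $\Re\phi(\zeta)\ge(\Re\zeta)^2$ and $\Re(\bar\zeta\phi(\zeta))=|\zeta|^2\Re\zeta$. With (IV.1), these give
$$\tfrac12\mu^2-\frac{\mu^2}{\sqrt L}\le\dot\mu\le\tfrac12M^2+\frac{\mu^2}{\sqrt L},\qquad\dot M\le\tfrac12\mu M+\frac{\mu^2}{\sqrt L}.$$
Since $\mu(0)\ge L-2$ and $\mu\le\Gamma$, the first inequality implies $\int\mu\le C\log L$. We also have $\frac d{dt}\log(M/\mu)\le2\mu/\sqrt L$ and $M(0)\le L+2$. Hence
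$$M/\mu=1+O(L^{-1/2}\log L)=1+o(\eta),$$
so the condition $M\le2\mu$ persists. The formula for $\dot\mu$ follows.

Integrating the derivatives of $1/\mu$ and $\log\mu$ gives the time estimates and the first part of (IV.2). The second part follows from $\frac d{dt}|g[n]|\le\frac12|g[n]|^2+\mu^2/\sqrt L$.

*(b)* The ratio $\rho=M_{\rm out}/\mu$ starts below $0.91$. By (IV.2), it stays there before $\tau$ and obeys $\dot\rho\le\frac\mu2(-0.09\rho+\eta)$. Integration gives $\int M_{\rm out}\le C$ before $\tau$. If $\tau\le t$, it also gives $\rho(\tau)\le L^{-c}+12\eta\le\gamma$.

After $\tau$, for a duration of at most $3/\Gamma$,
$$\frac d{dt}|g[n]|\le\tfrac12\min(|g[n]|,2\Gamma)^2+\Gamma^2/\sqrt L.$$
Every entry thus gains at most $7\Gamma$. An entry below $2\gamma\Gamma$ gains at most $(6\gamma^2+3/\sqrt L)\Gamma<\gamma\Gamma$. This proves (b).

*(c)* By (I2), (IV.1) and $\int\mu^2\le C\mu$, we have $|\xi_k|\le C(L+\mu/\sqrt L)$ for $k\ne0$. By (b), the vector $\phi(g)-\phi_{2\Gamma}(g)$ is supported on $S$. Its Fourier coefficients are therefore at most $C\Gamma^2N^{-1/6}\le1$.

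*(d)* Start the truncated flow $\tilde g$ at a point of $\Omega_0$ within distance one of $g(0)$. By (III.4) and (b),
$$\|P_gF(g)-Z(g)\|\le20\mu\,\mathcal T(g)\le20\mu\big(\mathcal T(\tilde g)+Ch\|g-\tilde g\|\big).$$
Gronwall's inequality, (I3) and $\int\mu\le C\log L$ give
$$\|g-\tilde g\|\le e^{Ch\log L}\big(1+\sqrt Ne^{-ch^2}\big).$$
Since $h\log L=o(h^2)$ and $h^2=o(\log N)$, we obtain $\mathcal T(g)\le\sqrt NL^{-10}$. The bound on $\|F(g)\|$ follows from the entry-wise inequality $|g|^2\le h|g|+M|g-\pi_hg|$. ∎

### E. Proof of Lemma IV.4

We may assume $\|\delta\|\le L^{20}$. Indeed, the resulting bound is $O(L^{10})$, so the assumption persists by continuity. We have
$$\tfrac12\tfrac d{dt}\|\delta\|^2=\langle P_g\delta,F(g')-F(g)\rangle+\langle\delta,(P_{g'}-P_g)F(g')\rangle.$$

Let $Q$ be the coordinate projection onto $S\cup S'$, a set of at most $2N^{1/3}$ indices. By (III.3) and the kernel bound,
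$$\|QP_g\|_{\rm op}^2=\|QP_gQ\|_{\rm op}\le\tfrac12+N^{-1/7}.$$
The Fourier coefficients of $\delta-P_g\delta$ have moduli $\frac12|u'[k]-u[k]|^2$. Thus $\|\delta-P_g\delta\|_\infty\le\|\delta\|^2/\sqrt N$, and $\|Q(\delta-P_g\delta)\|\le N^{-1/7}\|\delta\|$. It follows that
$$\|QP_g\delta\|\,\|Q\delta\|\le(\tfrac12+2N^{-1/7})\|\delta\|^2.$$

Split $\phi_{2\Gamma}(g')-\phi_{2\Gamma}(g)$ into its parts on and off $S\cup S'$, and use (III.4). This gives
$$\frac d{dt}\|\delta\|\le\Big[(\tfrac12+2N^{-1/7})(M+M')+M_{\rm out}+M'_{\rm out}+2\kappa+\|F(g')\|_*\Big]\|\delta\|.$$
By Lemma IV.3, $\int M\le2\log(\mu/L)+C$, and likewise for $M'$. The remaining terms have bounded integrals. Gronwall's inequality proves the first claim.

For the second claim, we use (III.3) and (III.5). Up to constant factors and conjugation of $F$, both $w[n]-\frac12\nu(g)[n]$ and $\dot\xi_k$ are sums of two expressions $\sum_jp_g[j]F(g)[j]$. Here $p_g$ is a translate of a kernel or the constant vector $1/N$. When $g$ is replaced by $g'$, such an expression changes by at most
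$$\|p_g-p_{g'}\|\,\|F(g')\|+2\kappa\|p_g\|\,\|\delta\|+\big\||p_g|\circ(|g|+|g'|)\big\|\,\|\delta\|.$$
The first two terms are at most $Ch\|\delta\|$, by (III.6) and Lemma IV.3(d). For the third,
$$\big\||p_g|\circ(|g|+|g'|)\big\|\le2h\|p_g\|+\|p_g\|_\infty\big(\|g-\pi_hg\|+\|g'-\pi_hg'\|\big)\le Ch.$$
Finally, $\nu(g)[n]$ is $2\kappa$-Lipschitz. The kernel bound used here also holds at the endpoint $t$, by continuity if $t>0$ and by (I2) if $t=0$. ∎

### F. Proof of Lemma IV.6

*(a)* Let $v=\Re g[m]/\mu$. Since $\Re\phi(\zeta)=\frac23(\Re\zeta)^2+\frac13|\zeta|^2$, Lemma IV.3(a) gives
$$\dot v\le\mu\big(\tfrac16(2v-1)(v-1)+o(\eta)\big).$$
The right side is negative near $v=1-\eta$, so $v$ cannot cross that level upwards. As $v(\tau)=1$, we have $v\ge1-\eta$ throughout. Together with $|g[m]|\le(1+\eta)\mu$, this gives $|g[m]-\mu|^2\le9\eta\mu^2$.

*(b)* Let $\delta=g'-g$. Then $\|\delta(0)\|\le\lambda$. By (III.3) and (I2) on $\Omega$, we also have $\|\delta(0)-\frac\lambda2\mathbf e_m\|_\infty=o(\lambda)$.

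Define $t_*$ by $\mu(t_*)=\gamma L^2/\lambda$. This level lies in $[\gamma L^{7/2},\gamma L^4]$, so $0<t_*<\tau$. As long as $t\le t_*$ and $\mu'\le2\mu$, we have $t<\tau'$, and Lemma IV.4 gives
$$\|\delta\|\le C\lambda\mu^2/L^2\le C\gamma\mu.$$
Hence $\mu'\le2\mu$ persists up to $t_*$, and $\int_0^{t_*}\|\delta\|\le C\gamma$.

By Lemma IV.4, $\dot\delta[n]=\frac12(\phi(g'[n])-\phi(g[n]))+O(h\|\delta\|)$. Using part (a) for the index $m$, we obtain
$$\frac d{dt}\Re\delta[m]\ge\mu\,\Re\delta[m]-\psi\|\delta\|,\qquad\frac d{dt}|\delta[n]|\le\mu|\delta[n]|+\psi\|\delta\|,$$
where $\psi=C(\sqrt\eta\,\mu+\|\delta\|+h)$ satisfies $\int_0^{t_*}\psi=o(1)$.

By (IV.2), the integrating factor is $I=\exp\int\mu=(1+o(1))\mu^2/L^2$. Since $\|\delta\|\le C\lambda I$, at time $t_*$ we get
$$\Re\delta[m]\ge(\tfrac12-o(1))\gamma\mu,\qquad\max_{n\neq m}|\delta[n]|=o(\gamma\mu).$$
As $\eta=o(\gamma)$, it follows that $\rho_n'(t_*)\le1-\gamma/4$ for every $n\ne m$.

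While $\rho'_n\in[\gamma/2,1-\gamma/5]$, inequality (IV.2) gives
$$\frac d{dt}\log\frac{\rho_n'}{1-\rho_n'}\le-\frac{\mu'}4.$$
Crossing this interval changes the logarithm by $O(\log\log L)$. On the other hand, $\int_{t_*}^{\tau'}\mu'\ge\log L$, because $\mu'(t_*)\le L^4$. Therefore $\rho'_n(\tau')\le\gamma/2$ for all $n\ne m$, and $m$ is a clear winner. ∎

### G. Proof of Proposition IV.8

By shift invariance we may take $m=0$. Let $g$ be the true flow and $g^{\rm c}$ the capped flow. They agree up to $\tau$. For $t\ge\tau$, put
$$\Delta=g-g^{\rm c},\qquad\zeta=g[0]=\sqrt N\,re^{i\vartheta},\qquad\alpha=\int_\tau^t|\zeta|^2.$$
Write $v^\circ$ for a vector $v$ with its entry $0$ removed.

On $[\tau,\tau+3/\Gamma]$, Lemma IV.3 gives $\|(g^{\rm c})^\circ\|_\infty\le2\gamma\Gamma$ and $\|F(g^{\rm c})\|_*\le\gamma\Gamma$. Define $d=\phi(\zeta)-\phi_{2\Gamma}(g^{\rm c}[0])$. By (III.4),
$$\dot\Delta=P_g(d\,\mathbf e_0)+Y,\qquad\|Y\|\le C\gamma\Gamma\|\Delta\|+\|\Delta^\circ\|_4^2. \tag{G.1}$$

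Consider the longest interval starting at $\tau$ on which $r\le1-\epsilon$ and
$$t\le\tau+3/\Gamma,\qquad|\zeta|\ge\Gamma/2,\qquad\alpha\le4|\zeta|/\epsilon,\qquad\|Y\|\le\sqrt\gamma\,|\zeta|^2. \tag{G.2}$$
All of these hold strictly at $\tau$. We show that the four inequalities in (G.2) remain strict. On the interval, $|d|\le17|\zeta|^2$, so $\|\Delta\|\le18\alpha\le C|\zeta|$.

*Comparison with a Möbius flow.* Let $g^\flat$ solve $\dot g^\flat=P_{g^\flat}(\phi(\zeta)\mathbf e_0)$ with $g^\flat(\tau)=g(0)$. By Lemma IV.3(d), $\|g(\tau)-g(0)\|\le Ch\sqrt N/L$. The same lemma, (G.1) and (G.2) give
$$\int_\tau^t\|\dot g-P_g(\phi(\zeta)\mathbf e_0)\|\le Ch\sqrt N/\Gamma+12\Gamma+\sqrt\gamma\,\alpha\le C\sqrt{\gamma N}.$$
We also have $\int_\tau^t\|\phi(\zeta)\mathbf e_0\|_*\le\alpha/\sqrt N\le4/\epsilon$. Thus (III.4) and Gronwall's inequality give $\|g-g^\flat\|\le C\sqrt{\gamma N}$.

Every Fourier coefficient of $g^\flat$ with $k\neq0$ obeys the same scalar equation
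$$\dot a=\frac{\phi(\zeta)-a^2\,\overline{\phi(\zeta)}}{2\sqrt N}.$$
Its solution map $\mathcal A_t$ is a Möbius automorphism of the unit disc. Inside the disc, $\frac d{dt}|a|\le(1-|a|^2)|\zeta|^2/(2\sqrt N)$, so $|\mathcal A_t(0)|\le\tanh(2/\epsilon)$. The Taylor coefficients of $\mathcal A_t$ and of its square therefore decay geometrically, at a rate depending only on $\epsilon$.

Inserting these series into (I4) gives, entry-wise,
$$g^\flat[0]/\sqrt N=\mathcal A_t(0)+O(N^{-1/3}),\qquad q_{g^\flat}=\mathcal A_t(0)^2\mathbf e_0+O(N^{-1/3}).$$
By (III.6) and the inequality $\|v\|_4^2\le\|v\|\,\|v\|_\infty$, we conclude that
$$\|q_g^\circ\|_4\le C\sqrt\gamma,\qquad q_g[0]=\zeta^2/N+O(\sqrt\gamma). \tag{G.3}$$

*The other entries.* Integrate (G.1) in the $\ell_4$ norm, using (III.3), (G.2) and (G.3). This gives $\|\Delta^\circ\|_4\le C\sqrt\gamma\,\alpha\le C\sqrt\gamma|\zeta|$. Substituting back into (G.1) gives $\|Y\|\le C\gamma|\zeta|^2$. The last inequality of (G.2) is therefore strict.

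*The winning entry.* By (IV.1), $\dot g^{\rm c}[0]=\frac12\phi_{2\Gamma}(g^{\rm c}[0])+O(\Gamma^2/\sqrt L)$. Add entry $0$ of (G.1), and use (G.3) and $\Gamma^2/N\to0$. We get
$$\dot\zeta=\tfrac12\Big(\phi(\zeta)-\frac{\zeta^2}N\overline{\phi(\zeta)}\Big)+o(|\zeta|^2).$$
Since $e^{-i\vartheta}\phi(\zeta)=|\zeta|^2(\cos\vartheta-\frac i3\sin\vartheta)$, this reads
$$\frac d{dt}|\zeta|=\frac{|\zeta|^2}2\big((1-r^2)\cos\vartheta+o(1)\big),\qquad\dot\vartheta=-\frac{|\zeta|}6\big((1+r^2)\sin\vartheta+o(1)\big).$$
Lemma IV.6(a) gives $\vartheta(\tau)=o(1)$, so $|\vartheta|\le\epsilon$ throughout. Consequently,
$$\frac d{dt}|\zeta|\ge0.49(1-r^2)|\zeta|^2\ge0.49\,\epsilon\,|\zeta|^2.$$
It follows that $|\zeta|\ge\Gamma$, that $\alpha\le3|\zeta|/\epsilon$, and that
$$t-\tau\le\frac1{0.49}\int_\Gamma^{(1-\epsilon)\sqrt N}\frac{da}{a^2(1-a^2/N)}\le\frac1{0.49}\Big(\frac1\Gamma+\frac1{\epsilon\sqrt N}\Big)<\frac3\Gamma.$$
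All four inequalities in (G.2) are strict, so the interval ends with $r=1-\epsilon$. At that time, $\Re\zeta\ge(1-2\epsilon)\sqrt N$. ∎

### H. Proof of Lemma IV.9

By (A2), $f$ differs from $\sqrt N\sum_n|g[n]|^2\Re g[n]$ by at most $\kappa N^{3/2}$. Hence $f/N^2\le\max_n\Re g[n]/\sqrt N+o(1)$. On $\mathcal C_n(\beta)$, we have $f/N^2\ge(1-\beta)^3-(2\beta)^{3/2}-o(1)$. These two bounds give (IV.3).

All global maximizers therefore lie in the sets $\mathcal C_n(\beta_0)$, which are disjoint because $\|g\|^2=N$. By shift invariance, each set contains one. It remains to prove uniqueness of the second-order critical point in $\mathcal C_0(\beta_0)$, and the error bound.

On this set, $\|u-\mathbf 1\|^2=2N-2\sqrt N\,\Re g[0]\le2\beta_0N$. At $u=\mathbf 1$, formula (III.1) and (A3) give $|\xi_k-\sqrt N|\le\sqrt N/4$. Since $\xi_k$ is $C$-Lipschitz,
$$|\xi_k(g)|\ge(\tfrac34-C\sqrt{\beta_0})\sqrt N\qquad\text{on }\mathcal C_0(\beta_0). \tag{H.1}$$

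At a critical point, $\xi_k=\lambda_ku[k]$ with $\lambda_k$ real for each $k\ne0$. Rotate $u[k]$, and in the real case rotate $u[-k]$ oppositely. The second derivative of $f/(3\sqrt N)$ is $-\lambda_k+O(N^{-1/2})$, or twice that in the real case. This holds because only boundedly many monomials of $f$ have two indices in $\{k,-k\}$.

For small $\beta_0$, inequality (H.1) thus forces $\lambda_k>0$ at a second-order critical point. Such a point is a fixed point of the map $\Theta$ defined by $\Theta(u)[0]=1$ and $\Theta(u)[k]=\xi_k/|\xi_k|$ for $k\ne0$.

Let $g,g'\in\mathcal C_0(\beta_0)$ and $\delta=g'-g$. The identity for $\|u-\mathbf 1\|^2$ gives $|\Re\delta[0]|\le\sqrt{2\beta_0}\,\|\delta\|$. Both points lie within $\sqrt{2\beta_0N}$ of $\sqrt N\mathbf e_0$. The map $\phi$ is quadratic, and its derivative at $\sqrt N$ sends $a$ to $\sqrt N(2\Re a+\frac23i\,\Im a)$. Hence
$$\|\phi(g')-\phi(g)\|\le(\tfrac23+C\sqrt{\beta_0})\sqrt N\,\|\delta\|.$$

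We have $\big|a/|a|-b/|b|\big|\le|a-b|/\min(|a|,|b|)$. Together with (H.1) and (III.4), this shows that $\Theta$ is $0.9$-Lipschitz on $\mathcal C_0(\beta_0)$, once $\beta_0$ is small and $N$ is large. Its fixed point $u^\star$ in this set is therefore unique. Finally,
$$\|u^\star-\mathbf 1\|\le10\,\|\Theta(\mathbf 1)-\mathbf 1\|\le\frac{10\,\|\nu(\sqrt N\mathbf e_0)\|}{\frac34\sqrt N}\le14\kappa.\qquad∎$$
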